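# Three-Way Arrays: Rank and Uniqueness Forced by the Matroids of the Factors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The triple product $[A,B,C]$ of three matrices with $R$ columns is the sum of the $R$ triads formed from corresponding columns. Kruskal's conditions for the uniqueness of such a decomposition, and his accompanying lower bounds on rank, use only the three matroids of $A$, $B$ and $C$. Like the later condition of Lovitz and Petrov, they give results that are at most linear in the sides of the array. We show that matroids alone can give quadratic results.

For every $\varepsilon>0$ there is an $L$ with the following property. For all large $n$ there are integer matrices with at most $Ln$, $n$ and $n$ rows, and at least $(1-\varepsilon)n^2$ columns, such that every real or complex triple with the same matroids is a unique decomposition. No unique decomposition of this shape has more than $n^2$ columns, and no condition monotone in the ranks goes beyond $2n-2$.

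For large $n$-by-$n$-by-$n$ arrays, matroids can force uniqueness with $cn^2$ columns, for some constant $c>0$. With at most $n^2/3$ columns they can force rank $n^2/3-O(n^{3/2})$. The examples are found by random choice and are not explicit.

## 1. INTRODUCTION

Let $A$, $B$, $C$ be matrices with $I$, $J$, $K$ rows and with columns $a_r$, $b_r$, $c_r$, for $r=1$ to $R$. Their *triple product* is the array

$$[A,B,C]=\sum_r a_r\otimes b_r\otimes c_r .$$

The summands are *triads*, and the *rank* of an array is the least number of triads that sum to it. We call $(A,B,C)$ *unique* if its triads are nonzero and every expression of $[A,B,C]$ as a sum of $R$ triads, zero triads allowed, consists of the same triads in some order. The rank is then $R$. We work over the complex numbers. Our examples have integer entries, so their rank bounds and uniqueness also hold over the reals.

For a set $S$ of column indices, let $\rho_A(S)$ be the rank of those columns of $A$. The function $\rho_A$ is the *matroid* of $A$. The matroids of a triple *force* a property if every triple with the same three matroids has that property.

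Theorems 3a–d and 4a–e of Kruskal [10] are all statements of this kind. Each assumes inequalities among the numbers $\rho_A(S)$, $\rho_B(S)$, $\rho_C(S)$, and concludes that the rank is large or that the triple is unique. Kruskal tried his rank bounds on the matroids of Strassen's algorithm, and obtained 4 where the truth is 7. This raises the question of how much can be deduced from the three matroids at all.

Lovitz and Petrov [13] proved that uniqueness is forced if there are no zero columns and

$$\rho_A(S)+\rho_B(S)+\rho_C(S)\ge 2|S|+2\qquad\text{whenever } |S|\ge2. \tag{1}$$

Derksen [4] showed that Kruskal's inequality is sharp. Together these results settle the question for *monotone* conditions, that is, conditions which remain true when ranks are increased (see Theorem 1). For $J=K=n\ge2$, no monotone condition gives uniqueness beyond $R=2n-2$, however large $I$ may be.

We prove that the limit for general matroids is asymptotically $n^2$, and that $I$ need only be a constant multiple of $n$ to come close to it. Precisely (see Theorem 3b), for each $\varepsilon>0$ and all large $n$, matroids can force uniqueness with

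$$I\le L(\varepsilon)\,n,\qquad J,K\le n,\qquad R\ge(1-\varepsilon)n^2 .$$

In the other direction, every fibre of the map $(A,B,C)\mapsto[A,B,C]$ has dimension at least $R(I+J+K)-IJK$, while the fibre through a unique triple has dimension $2R$. Uniqueness therefore requires

$$R\le \frac{IJK}{I+J+K-2}\le JK. \tag{2}$$

For $I=J=K=n$ it follows that the largest $R$ at which matroids can force uniqueness has order $n^2$ (see Theorem 3a). We do not determine the constant in this case. By (2) it is asymptotically at most $1/3$.

The plan is to construct matroids that determine their matrices, and to choose the matrices at random. There are three obstacles.

1. A matroid does not determine the scale of a column. The triple must therefore be unique for *every* choice of nonzero weights on its triads.
2. The classical constructions of von Staudt, as used by Mnëv [14], fix the entries of a matrix by adding points for each entry. Here there are more entries than the total number of columns that (2) allows. The Rigidity Lemma of Sec. 5 fixes all the entries, if they have $\ell$ bits, with only $O(\ell)$ new rows and columns in all.
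3. We can thus afford only $O(n)$ bits per entry, whereas the available bound on the degree of the set of bad triples is $2^{O(n^3)}$. So it is not enough to know that bad triples are nongeneric. We show that, apart from a few simple degeneracies, their codimension is a large multiple of $n^2$.

### Relation to Arithmetic Complexity

A decomposition is a bilinear algorithm. Its matroids record the linear dependences among the left factors, among the right factors, and among the output coefficients. Theorem 3a shows that these dependences alone can imply that an algorithm with quadratically many multiplications is optimal, and is the only optimal bilinear algorithm.

Theorem 2 gives a forced rank of $n^2/3-O(n^{3/2})$, which is asymptotic to the rank of a generic $n$-by-$n$-by-$n$ array [12, 16]. Since our matrices are random, we obtain no new lower bound for any explicit array. The counting method, by means of Bézout's inequality, is that of Heintz and Schnorr [7, 8].

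### Relation to Other Uniqueness Results

Recent work strengthens the conclusion of Kruskal's theorem to border rank [2], and finds the decomposition in polynomial time under (1) [15]. Conditions that use the entries of the factors go further than (1). Those of Domanov and De Lathauwer [5, 6] and of Kothari, Moitra and Wein [9] reach about $2n$ columns for cubical arrays.

Generic triples are unique almost up to the bound (2), by Strassen [16] and by Bocci, Chiantini and Ottaviani [3]. But there the weights are generic too. This is a real restriction: Angelini and Chiantini [1] show for ternary forms that uniqueness can depend on the weights. I know of no earlier result that gives uniqueness for all weights with $R$ superlinear in all three sides, as Theorem 3c does.

The proof in [3] keeps one slab of the array in reserve. We borrow this idea, and keep many.

## 2. MONOTONE CONDITIONS: THEOREM 1

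Say that one triple *dominates* another of the same size if each of its three rank functions is everywhere at least as large. The following theorem is a direct combination of [13] with the kind of example used in [4]. We record it to show what has to be overcome.

**THEOREM 1.** *Let $(A,B,C)$ have no zero columns. All triples that dominate it are unique if and only if (1) holds. If $R\ge I+J+K-1$, then some triple that dominates it has triple product zero.*

Take $S$ in (1) to be the set of all columns, and use $\rho_A(S)\le R$. For $R\ge2$, a monotone condition for uniqueness therefore implies

$$R\le J+K-2\qquad\text{and}\qquad R\le \tfrac12(I+J+K)-1 .$$

A monotone lower bound on rank is always less than $I+J+K-1$. Thus the later theorems must draw information from the dependent sets of columns, as well as from the independent ones.

*Proof of Theorem 1.* Condition (1) passes to dominating triples, and it implies uniqueness by [13, Theorem 2].

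For the rest, let $t_1,\dots,t_p$ be distinct real numbers. Put $\mu_j=\prod_{k\ne j}(t_j-t_k)^{-1}$, and let $v_d(t)=(1,t,\dots,t^{d-1})$, padded with zeros as needed. Lagrange interpolation gives $\sum_j\mu_jt_j^e=0$ for $0\le e\le p-2$. Hence

$$\sum_{j=1}^p\mu_j\,v_{d_1}(t_j)\otimes v_{d_2}(t_j)\otimes v_{d_3}(t_j)=0\qquad\text{if } d_1+d_2+d_3\le p+1 .$$

Any $d$ of the vectors $v_d(t_j)$ are independent. Taking $p=R$ and $(d_1,d_2,d_3)=(I,J,K)$ proves the last assertion.

Now suppose (1) fails for a set $S$ of size $s\ge2$, whose three ranks are $d_1,d_2,d_3$. Take $p=2s$. Put the first $s$ triads in the positions $S$, and choose the other columns generically. A set $T$ then has rank

$$\min\bigl(I,\ \min(|T\cap S|,d_1)+|T\setminus S|\bigr)\ge\rho_A(T)$$

in the first factor, and similarly in the others. So the new triple dominates the old.

If some $d_i>1$, the negatives of the last $s$ triads give a different decomposition. If all $d_i=1$, the triads in $S$ are proportional and can be merged. In neither case is the triple unique. ∎

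## 3. A LOWER BOUND ON RANK: THEOREM 2

**THEOREM 2.** *There is a constant $c$ such that, for all large $n$, there are three integer matrices with at most $n$ rows and at most $n^2/3$ columns whose matroids force the triple product to have rank at least $n^2/3-cn^{3/2}$.*

The proof uses three tools that we need again in Sec. 4. From now on $\Lambda$ is a nonsingular diagonal matrix, whose entries $\lambda_r$ are the *weights*.

The first tool passes from matrices to matroids. Call a matrix *standard* if it has integer entries, has no zero columns, and begins with an identity matrix. Call a matrix $F$ *rigid* if every matrix with the same matroid has the form $GF\Lambda$, where $G$ has independent columns.

Let $A,B,C$ be standard, with entries at most $2^{\ell-2}$ in absolute value. The Rigidity Lemma of Sec. 5 gives a rigid integer matrix $A^\#$ which has $A$ as its upper left corner. It has $2\ell+4$ new rows and $6\ell+7$ new columns. No new column is zero or proportional to another column.

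Index the new columns of $A^\#$, $B^\#$, $C^\#$ by three disjoint sets $S_A$, $S_B$, $S_C$. Let $A^\dagger$ be the direct sum of $A^\#$ and an identity matrix whose columns are indexed by $S_B\cup S_C$. Define $B^\dagger$ and $C^\dagger$ symmetrically. We call $(A^\dagger,B^\dagger,C^\dagger)$ the *completion* of $(A,B,C)$.

Each factor has gained $14\ell+18$ rows and $18\ell+21$ columns. Each is still rigid, because its matroid shows that the columns of the identity summand are independent modulo the others. So a triple with the same matroids as the completion differs from it only by weights and by injective linear maps of the three spaces.

The second tool estimates probabilities.

**COUNTING LEMMA.** *Let $Z\subset\mathbb C^{N+N'}$ be a Zariski open subset of the common zero set of some polynomials of degree at most $\delta$, where $\delta\ge1$. Suppose $\dim Z\le N-\kappa$. Then a uniformly random point of $\{1,\dots,M\}^N$ lies in the projection of $Z$ to $\mathbb C^N$ with probability at most $\delta^{N+N'}M^{-\kappa}$.*

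*Proof.* By Bézout's inequality, the degrees of the irreducible components of the zero set sum to at most $\delta^{N+N'}$ [7, 8]. The components that meet $Z$ have dimension at most $N-\kappa$. Taking the closure of a linear projection increases neither dimension nor degree [7].

It remains to see that an irreducible variety of dimension $e$ and degree $D$ contains at most $DM^e$ points of the grid. This is clear for $e=0$. For $e>0$, choose a coordinate that is not constant on the variety. Each of its $M$ values cuts out components of dimension $e-1$ and total degree at most $D$, and induction applies. ∎

The third tool controls fibres. Call $(A,B,C)$ *regular* if the differential of the triple product there has rank $R(I+J+K-2)$, which is the largest possible value. The image of this differential is

$$\sum_r\bigl(\mathbb C^I\otimes b_r\otimes c_r+a_r\otimes\mathbb C^J\otimes c_r+a_r\otimes b_r\otimes\mathbb C^K\bigr).$$

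Regularity is thus a Zariski open condition, unaffected by weights or by changes of basis. Counting variables gives:

> (F) On the set where $(A,B,C)$ is regular and the weights are nonzero, the map $(A,B,C,\Lambda)\mapsto[A\Lambda,B,C]$ has fibres of dimension at most $3R$.

By a *random standard matrix* we mean an identity matrix followed by columns whose entries are independent and uniform in $\{1,\dots,M\}$.

**REGULARITY LEMMA.** *Suppose $4\le n\le I\le R\le In^2/(I+2n-2)-I$. Independent random standard matrices with $I$, $n$, $n$ rows and $R$ columns form a regular triple with probability at least $1-2In^2/M$.*

*Proof.* In this range a generic sum of $R$ triads has only one decomposition [3, Corollary 6.2]. The generic fibre of the triple product thus has dimension $2R$, so a generic triple is regular. After changes of basis, a generic triple begins with three identity matrices.

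Hence some minor of the differential, of the required order, is a nonzero polynomial in the random entries. Its degree is at most $2In^2$, and the Schwartz–Zippel bound applies. ∎

*Proof of Theorem 2.* Put

$$R=\lfloor n^3/(3n-2)\rfloor-n,\qquad M=2^{\lceil\sqrt n\rceil},\qquad e=\lceil3n^{3/2}\rceil .$$

Let $A,B,C$ be independent random standard $n$-by-$R$ matrices. They have $N=3n(R-n)$ random entries, and they form a regular triple with probability $1-o(1)$.

Let $Z$ be the set of solutions of

$$[A\Lambda,B,C]=[\bar A,\bar B,\bar C],$$

where the barred matrices have $R-e$ columns, the triple $(A,B,C)$ is regular, and the weights are nonzero. The unknowns are the $N$ entries, the weights, and the barred matrices. There are at most $3n^3$ unknowns, and the equations have degree at most 4.

By (F), $\dim Z\le3n(R-e)+3R$. So we may take

$$\kappa=3ne-3n^2-3R\ge9n^{5/2}-4n^2 .$$

By the Counting Lemma, our random triple comes from a point of $Z$ with probability at most $2^{6n^3}M^{-\kappa}=o(1)$.

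We may therefore fix $A,B,C$ such that $[A\Lambda,B,C]$ has rank greater than $R-e$ for all weights. Form the completion with $\ell=\lceil\sqrt n\rceil+2$. Deleting the new rows kills every new triad, and cannot increase rank. Thus the matroids of the completion force rank greater than $R-e$.

The completion has $n+14\sqrt n+O(1)$ rows, and fewer than $n^2/3$ columns for large $n$. Replacing $n$ by $n-\lceil15\sqrt n\rceil$ proves the theorem. ∎

## 4. UNIQUENESS FORCED BY MATROIDS: THEOREMS 3a–c

We state three theorems, each of which follows from the next.

**THEOREM 3a.** *There is a constant $c>0$ such that, for all large $n$, there are three integer matrices with at most $n$ rows and at least $cn^2$ columns whose matroids force uniqueness.*

**THEOREM 3b.** *Let $0<\varepsilon<1$. There is an $L\ge1$ such that, for all large $n$, there are three integer matrices with at most $Ln$, $n$, $n$ rows and at least $(1-\varepsilon)n^2$ columns whose matroids force uniqueness.*

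The last theorem needs two definitions. Let $w(z)$ be the number of nonzero entries of a vector $z$. Following [5], say that a pair of matrices $(F,G)$ has property $U_m$ if

$$\operatorname{rank}\bigl(F\operatorname{diag}(z)G^{\mathsf T}\bigr)\ge\min(w(z),m)\qquad\text{for every } z .$$

This is the conclusion of Kruskal's Rank Lemma. It is unaffected by weights, and it is preserved when rows are added. For $m\ge1$ it implies that the dyads $f_r\otimes g_r$ are independent. It also implies that any $m$ columns of $F$, or of $G$, are independent.

Call a triple *strongly unique* if it is unique and each of its three pairs has property $U_2$.

**THEOREM 3c.** *Let $0<\varepsilon<1$ and $\gamma>0$. There is an integer $L$ such that, for all large $n$, there are standard matrices $A,B,C$ with $Ln$, $n$, $n$ rows and $\lfloor(1-\varepsilon)n^2\rfloor$ columns which have the following properties. Their entries are at most $2^{\gamma n}$ in absolute value, and $(A\Lambda,B,C)$ is strongly unique for every choice of nonzero weights.*

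*Proof that Theorem 3b ⇒ Theorem 3a.* Apply Theorem 3b with $\varepsilon=1/2$, and with $\lfloor n/L\rfloor$ in place of $n$. ∎

For the next step we must know that completion preserves uniqueness.

**EXTENSION LEMMA.** *Strong uniqueness is preserved by each of the following operations.*

*(a) Adding arbitrary rows to one factor.*

*(b) Adding a triad $a\otimes b\otimes c$, where $b$ and $c$ lie outside the column spaces of $B$ and $C$, and $a$ is nonzero and not proportional to a column of $A$.*

*The same holds with the three factors permuted.*

*Proof.* (a) Suppose the rows are added to $A$. Given another decomposition, delete the new rows and use uniqueness. After renumbering and rescaling, its second and third factors are $B$ and $C$. The independence of the dyads $b_r\otimes c_r$ then determines its first factor.

(b) We first check $U_2$ for the enlarged pair $(A,B)$. Let $Y=\sum z_ra_r\otimes b_r$. Since $b$ is outside the column space of $B$, the column space of $Y+a\otimes b$ is spanned by $a$ together with the column space of $Y$. It has dimension 1 if $z=0$. It has dimension 2 if $w(z)=1$, by the assumption on $a$. It has dimension at least 2 if $w(z)\ge2$, by $U_2$. The other two pairs are treated in the same way.

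Now suppose

$$a\otimes b\otimes c+\sum_{r=1}^Ra_r\otimes b_r\otimes c_r=\sum_{r=0}^R\bar a_r\otimes\bar b_r\otimes\bar c_r. \tag{3}$$

Choose functionals $\beta$ and $\zeta$ that vanish on the columns of $B$ and $C$ respectively, with $\beta(b)=\zeta(c)=1$. Some $\beta(\bar b_r)$ is nonzero, so we may assume $\beta(\bar b_0)=1$. Define the projections

$$\pi(v)=v-\beta(v)\bar b_0,\qquad \pi'(v)=v-\zeta(v)c .$$

Apply $\pi$ and $\pi'$ to the second and third factors of (3). The left side becomes $[A,B,C]$, and the right side loses its term $r=0$. By uniqueness we may renumber and rescale so that

$$\bar a_r=a_r,\qquad\bar b_r=b_r+\nu_r\bar b_0,\qquad\bar c_r=c_r+\mu_rc\qquad(1\le r\le R).$$

Applying $\pi$ and $\zeta$ to (3) gives

$$a\otimes(b-\bar b_0)=\sum_r\mu_ra_r\otimes b_r .$$

By $U_2$ we have $w(\mu)\le1$, and the assumption on $a$ excludes $w(\mu)=1$. Hence $\mu=0$ and $\bar b_0=b$.

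Finally, applying $\beta$ to (3) gives

$$a\otimes c-\sum_r\nu_ra_r\otimes c_r=\bar a_0\otimes\bar c_0 .$$

Property $U_2$ for the enlarged pair $(A,C)$ yields $\nu=0$. So the two sides of (3) have the same triads. ∎

*Proof that Theorem 3c ⇒ Theorem 3b.* Apply Theorem 3c with $\varepsilon/2$ in place of $\varepsilon$, with $\gamma=\varepsilon/100$, and with $n'=\lceil(1-\varepsilon/4)n\rceil$ in place of $n$. Form the completion with $\ell=\lceil\gamma n\rceil+2$. For large $n$ we have $n'+14\ell+18\le n$. So the completion has at most $Ln$, $n$, $n$ rows, and it has at least $(1-\varepsilon)n^2$ columns.

Give the completion arbitrary nonzero weights. The triads in the old positions form a strongly unique triple, by part (a) of the Extension Lemma. Add the new triads one at a time. Two factors of each come from the identity summands, and so lie outside the span of all the other columns. The third is nonzero and proportional to no other column. Part (b) therefore applies at every step.

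Thus the completion is strongly unique for all weights. By part (a), it remains so after injective linear maps of the three spaces. By rigidity, this covers every triple with the same matroids. ∎

To prove Theorem 3c, we measure the distance between two decompositions as follows. Suppose $[A,B,C]=[\bar A,\bar B,\bar C]$, where all six matrices have $R$ columns. Put

$$q_r=b_r\otimes c_r,\qquad Q=\operatorname{span}(q_1,\dots,q_R),$$

and define $\bar q_r$ and $\bar Q$ in the same way. The *distance* of the second decomposition from the first is

$$d=\dim Q/(Q\cap\bar Q).$$

Large distances will be excluded by counting. Small ones are excluded by the next lemma, which adapts the arguments of [10] and [5].

We use Kruskal's Permutation Lemma in the following form. Let $F$ and $\bar F$ be matrices of the same size with $R$ columns, where $F$ has no zero columns. Suppose that $w(xF)\le w(x\bar F)$ whenever $w(x\bar F)\le R-\operatorname{rank}\bar F+1$. Then $F$ and $\bar F$ have the same columns, up to order and nonzero scalars. The proof in [10, Sec. 5] is valid over $\mathbb C$; see also [11].

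**DISTANCE LEMMA.** *Suppose that any two columns of $A$ are independent, and that $(B,C)$ has property $U_m$. If $2d+2\le m$, then the two decompositions have the same triads.*

*Proof.* Let the rows of $F$ be a basis of the space

$$\Bigl\{z:\ \sum_r z_rq_r\in\bar Q\Bigr\}.$$

The $q_r$ are independent, so $F$ has rank $R-d$. Its row space contains that of $A$, so any two of its columns are independent.

Choose $\bar F$ with $[F,B,C]=[\bar F,\bar B,\bar C]$. For every $x$,

$$\min(w(xF),m)\le\operatorname{rank}\bigl(B\operatorname{diag}(xF)C^{\mathsf T}\bigr)\le w(x\bar F).$$

In particular the rows of $\bar F$ are independent, so $\bar F$ also has rank $R-d$. Since $d+1<m$, the Permutation Lemma applies. After renumbering and rescaling the barred columns, we have $\bar F=F$.

Fix $r$, and let $s\ne r$. Extend columns $r$ and $s$ of $F$ to a basis of $R-d$ columns. Choose $z$ in the row space of $F$ that is nonzero at $r$ and zero at the other members of this basis. Its support $S$ contains $r$, omits $s$, and has at most $d+1$ elements. The matrix

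$$\sum_{j\in S}z_jq_j=\sum_{j\in S}z_j\bar q_j$$

has rank $|S|$. Its column space is therefore the span of the $b_j$ with $j\in S$, and also the span of the $\bar b_j$ with $j\in S$.

So for each $s\ne r$ we can express $\bar b_r$ by at most $d+1$ columns of $B$, without using $b_s$. Any $2d+2$ columns of $B$ are independent, so all these expressions coincide. Hence $\bar b_r$ is a multiple of $b_r$. Likewise $\bar c_r$ is a multiple of $c_r$. The independence of the $q_r$ now shows that corresponding triads are equal. ∎

*Proof of Theorem 3c.* Put $t=\lceil4/\varepsilon\rceil$, and choose an integer $u$ so large that

$$\frac\gamma3\Bigl(\frac{u\varepsilon}{17}-t^2-5\Bigr)\ge5t+13. \tag{4}$$

We shall take $L=t+u$. Let $n$ be large, and put

$$I_1=tn,\qquad I_2=un,\qquad I=I_1+I_2,\qquad R=\lfloor(1-\varepsilon)n^2\rfloor,$$

$$m=\lfloor\varepsilon n/8\rfloor,\qquad h=\lfloor m/2\rfloor,\qquad M=\lceil2^{\gamma n/3}\rceil .$$

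Let $A_1,B,C$ be independent random standard matrices with $I_1$, $n$, $n$ rows and $R$ columns. Let $A_2$ have $I_2$ rows. It consists of $I_1$ zero columns, then an identity matrix, and then $R-I$ columns of further independent uniform entries from $\{1,\dots,M\}$.

Form $A$ by placing $A_1$ above $A_2$. Its first $I$ columns form an upper triangular matrix with ones on the diagonal. We show that each of the following four statements holds with probability $1-o(1)$.

**Step 1.** *The triple $(A_1,B,C)$ is regular.*

This follows from the Regularity Lemma, since $I_1/(I_1+2n)\ge1-\varepsilon/2$.

**Step 2.** *In each of $A_1,B,C$, any $n-m$ columns are independent.*

Otherwise some random column lies in the span of fewer than $n-m$ earlier columns. That span has codimension at least $m$. For a given choice of columns, the event therefore has probability at most $M^{-m}$. There are at most $3(R+1)^n$ choices, and $3(R+1)^nM^{-m}\to0$.

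**Step 3.** *The pairs $(B,C)$, $(A_1,B)$ and $(A_1,C)$ have property $U_m$.*

Write the pair as $(F,G)$, so that $G$ has $n$ rows. Suppose the conclusion of Step 2 holds. If $w(z)\le n-m$, then $F\operatorname{diag}(z)G^{\mathsf T}$ has rank $w(z)$. If $n-m\le w(z)\le2n-3m$, Sylvester's inequality shows that its rank is at least $2(n-m)-w(z)\ge m$.

A vector $z$ that violates $U_m$ must therefore have $w(z)>2n-3m$. Its support then contains a set $D$ of $p=n-3m$ indices of random columns of $G$.

Fix $D$. Condition on the columns of $G$ outside $D$, and on an $F$ whose columns in $D$ are independent. Let $Z$ be the set of pairs $(G_D,z)$ such that $z$ has no zero entry in $D$ and $F\operatorname{diag}(z)G^{\mathsf T}$ has rank less than $m$. There are at most $2n^2$ unknowns, and the equations are minors of degree at most $2m$.

Multiply $F\operatorname{diag}(z)G^{\mathsf T}$ by a left inverse of $F_D$. The result is a $p$-by-$n$ matrix of rank less than $m$, and it has the form

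$$\operatorname{diag}(z_D)\,G_D^{\mathsf T}+(\text{a function of } z).$$

Such matrices form a variety of dimension at most $2mn$, and $G_D$ is determined by this matrix together with $z$. Hence $\dim Z\le R+2mn$, and we may take

$$\kappa=pn-R-2mn\ge\varepsilon n^2-5mn\ge\tfrac38\varepsilon n^2 .$$

The Counting Lemma, summed over $D$, bounds the probability by

$$2^R(2m)^{2n^2}M^{-3\varepsilon n^2/8}=o(1).$$

**Step 4.** *For no choice of weights does $[A\Lambda,B,C]$ have a decomposition with $R$ columns at distance $d\ge h$.*

Suppose there is such a decomposition $[\bar A,\bar B,\bar C]$, and that the conclusion of Step 1 holds. Every slab of the array lies in $\bar Q$, that is,

$$\sum_r a_{ir}\lambda_rq_r\in\bar Q\qquad(1\le i\le I). \tag{5}$$

The first $I$ columns of $A$ form an invertible matrix. So (5) shows that the $q_r$ with $r>I$ span $Q$ modulo $\bar Q$. Choose a set $D$ of $h$ indices greater than $I$ whose dyads are independent modulo $\bar Q$.

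Let $W$ be the space of $n$-by-$n$ matrices spanned by $\bar Q$ and these $h$ dyads. Choose a set $E$ of matrix positions such that restriction to $E$ maps $W$ isomorphically onto $\mathbb C^E$. For each $s\in D$ there is then a linear functional $\varphi_s$, involving only the positions in $E$, such that

$$\varphi_s(\bar q_r)=0\quad(1\le r\le R),\qquad\varphi_s(q_r)=\delta_{rs}\quad(r\in D). \tag{6}$$

Let $\bar A_1$ consist of the first $I_1$ rows of $\bar A$. We also have

$$[A_1\Lambda,B,C]=[\bar A_1,\bar B,\bar C], \tag{7}$$

and, by (5),

$$\sum_ra_{ir}\lambda_r\varphi_s(q_r)=0\qquad(I_1<i\le I,\ s\in D). \tag{8}$$

Now fix $D$ and $E$, and condition on the entries of $A_2$ outside the columns $D$. The number of remaining random entries is

$$N=I_1(R-I_1)+2n(R-n)+I_2h .$$

Regard these entries as unknowns, together with $\Lambda$, $\bar A_1$, $\bar B$, $\bar C$ and the coefficients of the $\varphi_s$. Let $Z$ be the set of solutions of (6), (7), (8) that satisfy three open conditions:

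- the weights are nonzero;
- the triple $(A_1,B,C)$ is regular;
- the restrictions to $E$ of all the $\bar q_r$, and of the $q_r$ with $r\in D$, span $\mathbb C^E$.

The equations have degree at most 5. For large $n$, the number of unknowns is at most

$$2R(I_1+2n)+R+hn^2+I_2h\le(2t+5)n^3 .$$

It is essential that this last bound does not involve $u$.

We bound $\dim Z$ by choosing the unknowns in order.

- The matrices $\bar A_1,\bar B,\bar C$ have $R(I_1+2n)$ entries.
- Given these, (7) and (F) confine $(A_1,B,C,\Lambda)$ to a set of dimension at most $3R$.
- The functionals $\varphi_s$ are then determined by (6) and the spanning condition.
- The remaining unknowns $a_{is}$ are determined by (8), which reads

$$a_{is}\lambda_s=-\sum_{r\notin D}a_{ir}\lambda_r\varphi_s(q_r).$$

Thus $\dim Z\le R(I_1+2n)+3R$. Since $h\ge\varepsilon n/17$ for large $n$, we may take

$$\kappa=I_2h-I_1^2-2n^2-3R\ge\Bigl(\frac{u\varepsilon}{17}-t^2-5\Bigr)n^2 .$$

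There are at most $2^{2n^2}$ choices of $D$ and $E$. By the Counting Lemma and (4), the probability of our supposition is at most

$$2^{2n^2}\,5^{(2t+5)n^3}\,2^{-(5t+13)n^3}\le2^{2n^2-n^3}=o(1).$$

This completes Step 4.

Fix matrices for which all four statements hold, and take any nonzero weights. By Step 4, every decomposition of $[A\Lambda,B,C]$ with $R$ columns has $d\le h-1$, so that $2d+2\le m$. By Steps 2 and 3, the Distance Lemma applies, and $(A\Lambda,B,C)$ is unique. By Step 3 it is strongly unique.

Finally, subtract multiples of the rows of $A_2$ from those of $A_1$, so that $A$ begins with an identity matrix. This is a change of basis, and it preserves strong uniqueness. For large $n$, the resulting entries are at most $M+I_2M^2\le2^{\gamma n}$ in absolute value. ∎

## 5. THE RIGIDITY LEMMA

This lemma concerns a single matrix, and its proof does not use the earlier sections. The idea is that $O(\ell)$ vectors can span $2^\ell$ different flats. We arrange that choosing one of these flats amounts to choosing the digits of an integer. The same vectors then serve for every entry of the matrix.

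**RIGIDITY LEMMA.** *Let $\ell\ge2$. Let $A$ be a standard $I$-by-$R$ matrix whose entries are at most $2^{\ell-2}$ in absolute value. Then $A$ is the upper left corner of a rigid integer matrix $A^\#$ with $I+2\ell+4$ rows and $R+6\ell+7$ columns, in which no new column is zero or proportional to another column.*

*Proof.* Enlarge the basis $e_1,\dots,e_I$ by the $2\ell+4$ vectors

$$e_0,\quad g,\quad f_0,\dots,f_\ell,\quad f'_0,\dots,f'_\ell .$$

The first $I$ columns of $A^\#$ are $e_1,\dots,e_I$. For $I<r\le R$, column $r$ is $e_0+\sum_i a_{ir}e_i$. The new columns are:

(a) the $2\ell+4$ new basis vectors;

(b) the sum $\mathbf 1$ of all the basis vectors, and the vectors $g+e_1+\dots+e_I$ and $e_0+f_\ell$;

(c) for $1\le k\le\ell$ and $\eta\in\{0,1\}$, the two vectors

$$f_k+f_{k-1}+f'_{k-1}+\eta g\qquad\text{and}\qquad f'_k+f_{k-1}+f'_{k-1}+\eta g .$$

These are $6\ell+7$ distinct nonzero vectors with entries 0 and 1. The only one in the span of $e_0,\dots,e_I$ is $e_0$. It is not proportional to an old column, because $A$ has no zero columns.

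Let $A'$ have the same matroid as $A^\#$. The matroid tells us whether a given column lies in the span of a given set of columns, and we use this fact repeatedly.

The columns of $A'$ that correspond to the basis vectors form a basis of its column space. Use them as coordinates. The column that corresponds to $\mathbf 1$ then has no zero coordinate, so we may rescale the basis to make it equal to $\mathbf 1$.

Each hyperplane $x_i=0$ is spanned by basis vectors. Each hyperplane $x_i=x_j$ is spanned by $\mathbf 1$ together with basis vectors. So the matroid determines which entries of a column vanish, and which are equal. It follows that every new column of $A'$ is a nonzero multiple of the corresponding column of $A^\#$. It also follows that column $r$ of $A'$, for $I<r\le R$, has the form

$$x_0e_0+\sum_{i=1}^I x_ie_i,\qquad x_0\ne0 .$$

It remains to show that $x_i=a_{ir}x_0$.

Write the entry in base $-2$:

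$$a_{ir}=\sum_{k=1}^\ell\eta_k(-2)^{\ell-k},\qquad\eta_k\in\{0,1\}.$$

This is possible because such sums fill an interval of integers that contains $\pm2^{\ell-2}$. Let $S$ consist of the following columns:

- the $e_j$ with $1\le j\le I$ and $j\ne i$, and $g+e_1+\dots+e_I$;
- $f_0$ and $f'_0$, and for each $k$ the two columns in (c) with $\eta=\eta_k$;
- $e_0+f_\ell$.

A functional $\varphi$ vanishes on $S$ exactly when

$$\varphi(e_j)=0\quad(1\le j\le I,\ j\ne i),\qquad\varphi(g)=-\varphi(e_i),\qquad\varphi(f_0)=\varphi(f'_0)=0,$$

$$\varphi(f_k)=\varphi(f'_k)=-2\varphi(f_{k-1})+\eta_k\varphi(e_i)\quad(1\le k\le\ell),\qquad\varphi(e_0)=-\varphi(f_\ell).$$

Up to scale there is one nonzero solution. It has $\varphi(e_i)=1$ and $\varphi(e_0)=-a_{ir}$. So $S$ spans the hyperplane $\ker\varphi$, which contains column $r$ of $A^\#$.

The columns of $A'$ indexed by $S$ span the same hyperplane, which must therefore contain column $r$ of $A'$. This says that $x_i=a_{ir}x_0$. ∎
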